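\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\cS{\mathcal S}
\def\E{{\bf E}}
\def\one{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Characterizing the time averages for which\\ Bayesian predictors suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Letters from a finite alphabet are drawn from an unknown member $\mu$ of an arbitrary class $\C$ of
processes, and each letter must be given a probability forecast before it is seen.
D.~Ryabko proved that if some predictor has vanishing expected Kullback-Leibler error on $\C$, averaged
over the whole past, then so does a countable mixture of members of $\C$.
We determine exactly how much averaging this principle needs.
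If the error at time $n$ is averaged over the last $\ell_n$ steps only, with $\ell_n$ non-decreasing,
then the principle holds if and only if $\ell_n/\log n\to\infty$.
For convergence with probability~1 the threshold is different: $\ell_n/(\log n)^2\to\infty$.
More precisely, the asymptotic error of the best Bayesian predictor on the worst predictable class is
$\limsup(\log n)/\ell_n$ in the first case and $\limsup(\log n)^2/(2\ell_n)$ in the second.
For the expected error we find this value for averages over arbitrary finite sets of time steps,
provided the weight of each fixed step tends to zero. It is a combinatorial entropy of the family of sets.
\end{abstract}

\section{Introduction}
A forecaster reads a sequence $x_1,x_2,\dots$ over a finite alphabet $\X$ and announces, before each
letter, a probability distribution for it. The sequence has an unknown law $\mu$, about which we know only
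that it lies in a given set $\C$. Nothing is assumed about $\C$. A Bayesian forecaster fixes a prior
on $\C$ and then simply conditions on the data. Can such a forecaster succeed on every $\mu\in\C$ whenever
anyone can?

The main theorem of \cite{R09} says yes, with a countably supported prior, when success means that the
expected Kullback-Leibler (KL) error, averaged over the steps $1,\dots,n$, tends to zero.
The contribution of the present work is to replace $\{1,\dots,n\}$ by arbitrary finite sets of steps,
to find for which families of sets the theorem remains true, and to compute the error that remains
when it does not.

The {\bf motivation} is that an average over the whole past says little about the present.
A predictor that is consistent in this sense can be useless during $n/\log n$ consecutive steps ending at
time $n$, for infinitely many $n$. Someone who acts on the forecasts would like the \emph{recent} error to
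be small. It is therefore natural to ask on how short a time scale a Bayesian can match other methods.

{\bf Prior work.} Countable classes are predicted by their mixtures in total variation \cite{BD}.
For arbitrary classes, the theorem quoted above appears in \cite{R09,R10}. Both papers ask what happens
without time averaging, and with probability~1 in place of expectation. The assumption that the best
asymptotic error is zero was removed in \cite{R17}. The strongest published form of the theorem that we
know of is in \cite{R18,R20}: for every $\C$ and every predictor $\rho$, some countable mixture $\nu$ has
expected cumulative error on the steps $1,\dots,n$ at most that of $\rho$ plus $8\log n+O(\log\log n)$.

These bounds concern initial segments of time. They do not give bounds on windows, because a lead that
$\nu$ has built up over $\rho$ can be lost within one window. Their proofs build a mixture for each horizon
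and add the mixtures up. This too is unavailable for windows, since adding a measure to a good predictor
can spoil its forecasts on individual steps \cite{RH}. For one fixed conditional prediction problem on a
finite space, Komaki \cite{Kom} showed that every predictor is matched by a limit of Bayesian ones;
we need a single prior for infinitely many such problems. Regret on all intervals is a familiar goal in
online learning (see, e.g., \cite{DGS}), but there the algorithm is not required to be a fixed mixture of the
given class.

Several ideas used below come from elsewhere. Obtaining from a fixed-point argument a measure that passes a
test of itself is Levin's idea \cite{Lev}, developed in defensive forecasting \cite{Vovk}. For a single
initial segment, our Theorem~\ref{th:1} is a form of the inequality satisfied by the reverse information
projection \cite{Li,LRR}. The covering argument in Theorem~\ref{th:2} is a simple instance of the
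container method, which goes back to \cite{KW}, and can also be seen as a halving algorithm with asymmetric
mistakes (cf.\ \cite{HLL}). Logarithmic windows are familiar from the Erd\H os--R\'enyi law \cite{ER}.

{\bf The results.} Theorem~\ref{th:1} gives one countable mixture that competes with any countable list of
predictors, each on its own set of time steps. In particular, the mixture can be made to match a given
predictor up to $O(\log n)$ on \emph{every} subinterval of $\{1,\dots,n\}$, for all $n$.
Theorem~\ref{th:2} is the characterization. To a family $\cS$ of sets of steps it attaches a number
$h(\cS)\in[0,\infty]$, and shows that this is exactly the asymptotic expected error of the best Bayesian
predictor on the worst predictable class. So the theorem of \cite{R09} extends to $\cS$ if and only if
$h(\cS)=0$. Theorem~\ref{th:3} finds the corresponding number for convergence with probability~1, for every
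family of intervals. The thresholds $\log n$ and $(\log n)^2$ for sliding windows follow
(Corollary~\ref{cor}). The upper bounds are achieved by countably supported priors, and the lower bounds hold
for all priors.

\section{Preliminaries}
The alphabet $\X$ is finite and contains $0$ and $1$. Logarithms are natural, $\N=\{1,2,\dots\}$, and
$x_{1..n}$ stands for $x_1,\dots,x_n$. Measures are Borel probability measures on $\X^\infty$, and classes of
measures are non-empty. A \emph{predictor} $\rho$ assigns to each past $x_{1..t-1}$ a distribution
$\rho_t(\cdot)=\rho(\cdot|x_{1..t-1})$ on $\X$. A measure is a predictor through its conditional
probabilities. After a word of probability zero these may be chosen arbitrarily; no result below depends on
the choice.

A \emph{Bayesian predictor over $\C$} is a measure $\nu=\int_\C\mu\,dW(\mu)$, where $W$ is a probability
distribution on $\C$ for which all maps $\mu\mapsto\mu(x_{1..n})$ are measurable. It is \emph{discrete} if
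$W$ is carried by a countable set.

For a finite $S\subset\N$ define
$$
\delta_t(\mu,\rho):=\sum_{y\in\X}\mu_t(y)\log\frac{\mu_t(y)}{\rho_t(y)},\qquad
D_S(\mu,\rho):=\sum_{t\in S}\delta_t(\mu,\rho).
$$
These are non-negative random variables. The expected error on $S$ is
\begin{equation}\label{eq:d}
d_S(\mu,\rho):=\E_\mu D_S(\mu,\rho)=\E_\mu\sum_{t\in S}\log\frac{\mu_t(x_t)}{\rho_t(x_t)}.
\end{equation}

\begin{definition}
A \emph{schedule} is an infinite family $\cS$ of non-empty finite subsets of $\N$ such that, for all $t$ and
$L$, only finitely many members of size at most $L$ contain $t$.
\end{definition}
Limits over $S\in\cS$ are taken along any enumeration of $\cS$ without repetitions. The condition in the
definition is the usual regularity of an averaging method: $|S\cap B|/|S|\to0$ for each finite $B$.
Every infinite family of finite non-empty intervals is a schedule.

\begin{definition}
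A predictor $\rho$ predicts $\mu$ \emph{in expectation along $\cS$} if $d_S(\mu,\rho)/|S|\to0$.
It predicts $\mu$ \emph{almost surely along $\cS$} if $D_S(\mu,\rho)/|S|\to0$ with $\mu$-probability~1.
\end{definition}
The expected average KL divergence of \cite{R09} is the first notion for $\cS=\{\{1,\dots,n\}:n\in\N\}$.

Let $\cS_L$ be the set of members of $\cS$ of size exactly $L$, and let $K(L)$ be the number of members of
size at most $L$. For $0<r\le1$, let $N(L,r)$ be the number of sets $F$ with $|F|\le rL$ that are contained
in some member of size at most $L$. These numbers may be infinite. Put
$$
h(\cS):=\lim_{r\downarrow0}\ \limsup_{L\to\infty}\frac{\log N(L,r)}{L},\qquad
g(\cS):=\limsup_{L\to\infty}\frac{(\log K(L))^2}{2L}.
$$
The limit in $r$ is an infimum, by monotonicity. If $\cS$ consists of intervals and $rL\ge1$, then
$K(L)/L\le N(L,r)\le K(L)(e/r)^{rL}$; for the first inequality, count left endpoints. Hence
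\begin{equation}\label{eq:hint}
h(\cS)=\limsup_{L\to\infty}\frac{\log K(L)}{L}\qquad\text{for schedules of intervals.}
\end{equation}
This formula fails in general. If $\cS_L$ consists of all $L$-element subsets of $\{1,\dots,2L\}$, then
$K(L)$ grows exponentially but $h(\cS)=0$.

Besides standard probabilistic inequalities, we use the Fan--Glicksberg theorem \cite{Fan,Gli}:
if $\Delta$ is a non-empty compact convex subset of a locally convex Hausdorff space, then every
correspondence $\Phi$ from $\Delta$ to itself with a closed graph and non-empty convex values has a point
$\pi\in\Phi(\pi)$.

\section{Main results}

\begin{theorem}\label{th:1}
Let $\C$ be any class of measures. For each $k$ in a countable set, let $U_k\subset\N$ be finite, let $\rho^k$
be a predictor and let $w_k>0$, where $\sum_kw_k<1$. There is a discrete Bayesian predictor $\nu$ over $\C$,
positive on every word to which some member of $\C$ gives positive probability, such that
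\begin{equation}\label{eq:main}
\sum_k w_k\,\E_\mu\prod_{t\in U_k}\frac{\rho^k_t(x_t)}{\nu_t(x_t)}\le1\qquad\text{for every }\mu\in\C.
\end{equation}
Consequently, for every $\mu\in\C$ and every $k$,
\begin{equation}\label{eq:regret}
d_{U_k}(\mu,\nu)\le d_{U_k}(\mu,\rho^k)+\log(1/w_k).
\end{equation}
\end{theorem}
For example, take all $\rho^k$ equal to $\rho$, and give the interval $I$ of length $L$ ending at $n$ a weight
proportional to $1/(L^2n\log^2(n+1))$. Then one $\nu$ satisfies
\begin{equation}\label{eq:intervals}
d_I(\mu,\nu)\le d_I(\mu,\rho)+\log n+2\log\log(n+1)+2\log L+O(1)
\end{equation}
for all $\mu\in\C$ and all intervals $I$, with an absolute constant in $O(1)$.

The idea of the proof is the following. Each product in (\ref{eq:main}) has expectation at most~1 under $\nu$
itself. We split the products into finite groups and give each group a fixed share of the prior. The group
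spends its share on those measures for which its products are largest in expectation. This changes $\nu$, and
with it the products, so we look for an equilibrium. Since the shares are fixed, no prior mass can escape,
and $\C$ need not be closed or measurable.

\begin{proof}
{\em Step 1: groups.} Adding terms with $U_k=\emptyset$ if necessary, let $k$ range over $\N$. Split $\N$
into consecutive finite non-empty groups $G_1,G_2,\dots$ such that the weights $W_j:=\sum_{k\in G_j}w_k$
satisfy $\sigma:=\sum_j\sqrt{W_j}<1$. This is possible because $\sqrt{W_1}\le(\sum_kw_k)^{1/2}<1$, while the
total weight after $G_j$ can be made to decrease as fast as we wish. Put $v_j:=\sqrt{W_j}/\sigma$ and
$\epsilon:=1-\sigma^2$. Choose $n_j\ge j$ with $U_k\subset\{1,\dots,n_j\}$ for all $k\in G_j$.

{\em Step 2: finitely many measures for each group.} Let $A_j$ be the set of words of length $n_j$ that have
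positive probability under some member of $\C$. An average $\gamma_j$ of finitely many members of $\C$
satisfies $\gamma_j(x)\ge b_j$ for all $x\in A_j$ and some $b_j>0$. Choose a finite $\C_j\subset\C$ such that
each $\mu\in\C$ is within $\epsilon b_j$ of some member of $\C_j$, uniformly on $A_j$. Let $\Delta_j$ be the
simplex of distributions on $\C_j$, and for $p\in\Delta_j$ put
$$
\nu^{j,p}:=(1-\epsilon)\sum_{\mu'\in\C_j}p(\mu')\mu'+\epsilon\gamma_j.
$$
Taking $p$ to be a point mass, we see that
\begin{equation}\label{eq:dom}
\text{for each $\mu\in\C$ there is $p\in\Delta_j$ with $\nu^{j,p}\ge(1-\epsilon)\mu$ on $A_j$.}
\end{equation}

{\em Step 3: the predictor.} The set $\Delta:=\prod_j\Delta_j$ is compact and convex in $\mathbb R^\N$. For
$\pi\in\Delta$ and $x\in A_j$ define
$$
\nu^\pi:=\sum_jv_j\nu^{j,\pi_j},\qquad
f_j(x,\pi):=\sum_{k\in G_j}w_k\prod_{t\in U_k}\frac{\rho^k_t(x_t)}{\nu^\pi_t(x_t)}.
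$$
The $\nu^\pi$-probability of any word is continuous in $\pi$, since the series converges uniformly. On words
in $A_j$ and on their prefixes it is at least $v_j\epsilon b_j$. Thus $f_j(x,\cdot)$ is continuous. Let
$\Phi(\pi)$ be the set of $\pi'\in\Delta$ such that, for every $j$, the point $\pi'_j$ maximizes the affine
function $p\mapsto\sum_{x\in A_j}\nu^{j,p}(x)f_j(x,\pi)$ on $\Delta_j$. The values of $\Phi$ are non-empty and
convex, and its graph is closed. Take $\pi\in\Phi(\pi)$ and set $\nu:=\nu^\pi$. This is a discrete Bayesian
predictor with the required positivity.

{\em Step 4: the bound.} For $k\in G_j$ and $x\in A_j$,
$$
\nu(x)\prod_{t\in U_k}\frac{\rho^k_t(x_t)}{\nu_t(x_t)}
=\prod_{t\in U_k}\rho^k_t(x_t)\prod_{t\le n_j,\ t\notin U_k}\nu_t(x_t).
$$
The right-hand side is the probability of $x$ under the predictor that follows $\rho^k$ on $U_k$ and $\nu$
elsewhere. Hence $\sum_{x\in A_j}\nu(x)f_j(x,\pi)\le W_j$. For $\mu\in\C$, using (\ref{eq:dom}), the maximality
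of $\pi_j$, and $\nu\ge v_j\nu^{j,\pi_j}$, we get
$$
\sigma^2\,\E_\mu f_j(\cdot,\pi)\le\sum_{x\in A_j}\nu^{j,\pi_j}(x)f_j(x,\pi)\le\frac{W_j}{v_j}=\sigma\sqrt{W_j}.
$$
Summing over $j$ gives (\ref{eq:main}). If $d_{U_k}(\mu,\rho^k)$ is finite, (\ref{eq:regret}) follows from
(\ref{eq:d}) and Jensen's inequality; otherwise it is trivial.
\end{proof}

\begin{theorem}\label{th:2}
Let $\cS$ be any schedule.
\begin{itemize}
\item[(i)] If some $\rho$ predicts every member of a class $\C$ in expectation along $\cS$, then there is a
discrete Bayesian predictor $\nu$ over $\C$ such that
$$
\limsup_{S\in\cS}\frac{d_S(\mu,\nu)}{|S|}\le h(\cS)\qquad\text{for every }\mu\in\C.
$$
\item[(ii)] There are a class $\C$ and a predictor $\rho$ that predicts every member of $\C$ in expectation
along $\cS$, such that for every Bayesian predictor $\nu$ over $\C$,
$$
\limsup_{S\in\cS}\frac{d_S(\mu,\nu)}{|S|}\ge h(\cS)\qquad\text{for some }\mu\in\C.
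$$
\end{itemize}
\end{theorem}
For initial segments $K(L)=L$, so $h(\cS)=0$ and part (i) is Theorem~2 of \cite{R09}.

The members of $\cS$ may be too numerous to serve as the sets $U_k$ of Theorem~\ref{th:1}. For part (i) we
therefore enclose them in a smaller number of larger sets, on which $\rho$ still has small error. For part (ii)
we use the small subsets of the members to build a process $\lambda$ that produces ones rarely, each of them
being very surprising. Every measure in the class contains a fixed fraction of $\lambda$, so no prior can
avoid being surprised too. A predictor that always gives the letter~1 the same small probability pays much less.

\begin{proof}
{\em Step 1: a cover, size $L$.} For (i) we may assume $h(\cS)<\infty$. Then $\log N(L,r_0)=O(L)$ for some
$r_0>0$. For large $L$, each member of size at most $L$ is a union of $\lceil2/r_0\rceil$ sets counted by
$N(L,r_0)$. So there is $C>0$ with $K(L)\le e^{CL}$ for all $L$. In particular, all $N(L,r)$ are finite.

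Fix $L,i\in\N$ and put $M:=e^{Ci}$. For a set $F$ let $V_F:=\{S\in\cS_L:F\subset S\}$. If
$V_F\ne\emptyset$, define the finite set
$$
U_F:=\{t:\ t\text{ belongs to at least }|V_F|/M\text{ members of }V_F\}.
$$
Since $\delta_t\ge0$, for every $\mu$ we have
\begin{equation}\label{eq:cont}
d_{U_F}(\mu,\rho)\le\frac{M}{|V_F|}\sum_{S\in V_F}d_S(\mu,\rho)\le M\max_{S\in\cS_L}d_S(\mu,\rho).
\end{equation}
Each $S\in\cS_L$ is contained in $U_F$ for some $F\subset S$ with $|F|\le L/i$. To see this, start with
$F=\emptyset$, and as long as $S\not\subset U_F$, add to $F$ a point of $S\setminus U_F$. Each addition divides
$|V_F|$ by more than $M$, and $S$ stays in $V_F$. So there are at most $CL/\log M=L/i$ additions.

{\em Step 2: the resulting predictor.} Apply Theorem~\ref{th:1} to all the sets $U_F$ with $L,i\in\N$,
$|F|\le L/i$ and $V_F\neq\emptyset$, each with the predictor $\rho$ and the weight $1/(4i^2L^2N(L,1/i))$.
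The weights sum to at most $(\sum_ii^{-2})^2/4<1$. By Step~1, (\ref{eq:regret}) and (\ref{eq:cont}), for every
$\mu\in\C$, every $i$, and every $L$ with $\cS_L\ne\emptyset$,
$$
\max_{S\in\cS_L}d_S(\mu,\nu)\le e^{Ci}\max_{S\in\cS_L}d_S(\mu,\rho)+\log\big(4i^2L^2N(L,1/i)\big).
$$
Divide by $L$, let $L\to\infty$, and then let $i\to\infty$. Since each $\cS_L$ is finite, this proves (i).

{\em Step 3: a process with rare and surprising ones.} For (ii) we may assume $h(\cS)>0$, since otherwise a
class with one element will do. Fix $0<c<h(\cS)$, $\eta\in(0,1/2)$ and an integer $n_0\ge0$. Choose $M\ge2$
so large that
\begin{equation}\label{eq:M}
\log(2/\eta^2)\le\eta M,\qquad (e^{-M}+c/M)\log M+2/M\le\eta.
\end{equation}
Choose $r\in(0,1]$ with $(M+1)r\le\eta c/4$, and then $L$ with $\eta cL\ge4$ and $N(L,r)\ge2^{n_0}e^{cL}$.
Delete the points $1,\dots,n_0$ from the sets counted by $N(L,r)$. Among the resulting sets there is a finite
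family $\mathcal F$ with $H:=\log|\mathcal F|\ge cL$. Its sets lie in a block $B=\{n_0+1,\dots,n_1\}$, have at
most $rL$ elements, and are contained in members of $\cS$ of size at most $L$.

In this step and the next, words and conditional probabilities refer to the block $B$ only. Let
$u\in\{0,1\}^B$ be the indicator of a uniformly random element of $\mathcal F$, and let $q_t$ be the
conditional probability of $u_t=1$ given the preceding letters of $u$. Erase the unsurprising ones by setting
$$
x_t:=u_t\one\{q_t\le e^{-M}\},\qquad q_t':=q_t\one\{q_t\le e^{-M}\}.
$$
Let $\lambda$ be the law of $x$. The letters of $x$ before $t$ are determined by those of $u$ before $t$.
So $\lambda_t(1)$ is the conditional expectation of $q'_t$ given the letters of $x$ before $t$, and in
particular $\lambda_t(1)\le e^{-M}$. Put $Y_t(x):=\log(1/\lambda_t(1))$ if $x_t=1$, and $Y_t(x):=0$ otherwise.
Then $Y_t\ge Mx_t$. Let $V:=\sum_{t\in B}Y_t$.

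The function $\phi(q):=q\log(1/q)$ is concave, $\phi(1-q)\le q$, and $\phi(q)\le Mq$ for $q>e^{-M}$. By the chain
rule for entropy and Jensen's inequality,
\begin{align*}
H=\sum_{t\in B}\E\big(\phi(q_t)+\phi(1-q_t)\big)
&\le\sum_{t\in B}\E\phi(q'_t)+(M+1)\sum_{t\in B}\E q_t\\
&\le\sum_{t\in B}\E\phi(\lambda_t(1))+(M+1)rL\le\E V+\eta H/4.
\end{align*}
Also $V\le\log(1/\lambda(x))$, and $\lambda$ has at most $e^H$ atoms. Therefore
$$
\E(V-H)^+\le\E\big(e^{-H}/\lambda(x)\big)\le1\le\eta H/4.
$$
The two bounds give $\E(H-V)^+\le\eta H/2$. By Markov's inequality, the set
$G:=\{x:\lambda(x)>0,\ V(x)\ge(1-\eta)H\}$ has $\lambda(G)\ge1/2$.

{\em Step 4: one block of the class.} For $x\in G$ let
$$
a(x):=\max_{S\in\cS}\frac1{|S|}\sum_{t\in S\cap B}Y_t(x).
$$
The ones of $x$ lie in a member of size at most $L$, so $a(x)\ge(1-\eta)c$. The maximum is attained because
$|S\cap B|/|S|\to0$. Define
$$
\alpha_x:=(1-\eta)^2c/a(x)\le1-\eta,\qquad\theta^x:=(1-\alpha_x)\lambda+\alpha_x\one_x,
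$$
where $\one_x$ is the unit mass at $x$. The elements of $\Theta:=\{\theta^x:x\in G\}$ all have the same support
as $\lambda$. Let $\rho$ give the letters $1$ and $0$ the probabilities $1/M$ and $1-1/M$ on every step of $B$.
We claim the following, where $y$ denotes a random word with law $\theta$.
\begin{itemize}
\item[(a)] $\E_\theta\sum_{t\in S\cap B}\log(1/\rho_t(y_t))\le\eta|S|$ for all $\theta\in\Theta$ and $S\in\cS$.
\item[(b)] Let $\beta$ be a random convex combination of $\Theta$, taking finitely many values. There are
non-random $\theta\in\Theta$ and $S\in\cS$ such that the mean over $\beta$ of
$\E_\theta\sum_{t\in S\cap B}\log(1/\beta_t(y_t))$ is at least $(1-\eta)^4c|S|$.
\end{itemize}
Under $\theta^x$, the expected number of ones in $S\cap B$ is at most
$$
e^{-M}|S|+\alpha_xa(x)|S|/M\le(e^{-M}+c/M)|S|.
$$
Since $\log(1/\rho_t(y_t))\le y_t\log M+2/M$, claim (a) follows from (\ref{eq:M}).

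For (b), first fix a value of $\beta$, and note that $\beta\ge\eta\lambda$. Let $\Lambda_t$ be the ratio of the
$\beta$- and $\lambda$-probabilities of the prefix of $x$ ending at $t$. Under $\lambda$ this is a martingale
that starts at~1 and is at least $\eta$. Call $x$ \emph{good} if $\Lambda_t\le2/\eta$ for all $t$. By the maximal
inequality, the words that are not good have $\lambda$-probability at most $\eta/2\le\eta\lambda(G)$. If $x$ is
good and $x_t=1$, then $\beta_t(1)/\lambda_t(1)=\Lambda_t/\Lambda_{t-1}\le2/\eta^2$, so by (\ref{eq:M})
$$
\log(1/\beta_t(1))\ge Y_t(x)-\eta M\ge(1-\eta)Y_t(x).
$$
Averaging over $\beta$, we find $x\in G$ that is good with probability at least $1-\eta$. Take $\theta=\theta^x$
and a set $S$ attaining $a(x)$. All terms in (b) are non-negative, and the outcome $y=x$ contributes at least
$(1-\eta)^2\alpha_xa(x)|S|=(1-\eta)^4c|S|$. This proves (b).

{\em Step 5: the class.} Take positive $c_j<h(\cS)$ with $c_j\to h(\cS)$, and $\eta_j:=2^{-j-1}$. Steps 3 and~4,
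applied repeatedly, give consecutive blocks $B_1,B_2,\dots$ that partition $\N$, sets $\Theta_j$, and a
predictor $\rho$ defined on all steps. Let
$\C:=\{\theta_1\otimes\theta_2\otimes\cdots:\theta_j\in\Theta_j\}$. For any predictor $\chi$ write
$$
e_S(\mu,\chi):=\E_\mu\sum_{t\in S}\log\frac1{\chi_t(x_t)}=d_S(\mu,\chi)+e_S(\mu,\mu).
$$
For $\mu\in\C$, the contribution of $B_j$ to $e_S(\mu,\rho)/|S|$ is at most $\eta_j$ by (a). For fixed $j$ it
tends to zero, since $|S\cap B_j|/|S|\to0$. Thus $e_S(\mu,\rho)/|S|\to0$. It follows that $\rho$ predicts $\mu$,
and also that $e_S(\mu,\mu)/|S|\to0$.

Let $\nu$ be any Bayesian predictor over $\C$. It is positive on the same words as the members of $\C$. Given
the contents of $B_1,\dots,B_{j-1}$, the $\nu$-law of the block $B_j$ is a convex combination $\beta$ of
$\Theta_j$. Once $\theta_1,\dots,\theta_{j-1}$ have been chosen to generate these contents, the law of $\beta$ is
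fixed, and (b) provides $\theta_j$ and $S_j$. For $\mu:=\theta_1\otimes\theta_2\otimes\cdots$ we obtain
$$
e_{S_j}(\mu,\nu)\ge(1-\eta_j)^4c_j|S_j|\qquad\text{for all }j.
$$
The set $S_j$ meets $B_j$, so no member of $\cS$ occurs infinitely often among the $S_j$. Subtracting
$e_{S_j}(\mu,\mu)=o(|S_j|)$ proves (ii).
\end{proof}

\begin{theorem}\label{th:3}
Let $\cS$ be a schedule.
\begin{itemize}
\item[(i)] If some $\rho$ predicts every member of a class $\C$ almost surely along $\cS$, then there is a
discrete Bayesian predictor $\nu$ over $\C$ such that, for every $\mu\in\C$,
$$
\limsup_{S\in\cS}\frac{D_S(\mu,\nu)}{|S|}\le g(\cS)\quad\mu\text{-a.s.}
$$
\item[(ii)] Suppose that $\cS$ consists of intervals. There are a class $\C$ and a predictor $\rho$ with
$\delta_t(\mu,\rho)\to0$, uniformly over $\mu\in\C$ and over pasts of positive probability, such that for every
Bayesian predictor $\nu$ over $\C$ some $\mu\in\C$ satisfies
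$$
\limsup_{S\in\cS}\frac{D_S(\mu,\nu)}{|S|}\ge g(\cS)\quad\mu\text{-a.s.}
$$
\end{itemize}
\end{theorem}
The square in $g(\cS)$ has a simple source. Suppose that a letter has true probability $\epsilon$ on each step
of a window of length $L$, but happens not to appear. A Bayesian may then lower its probability by a factor of
about $e^{-\epsilon}$ per step, and the errors $\delta_t$ add up to about $(\epsilon L)^2/2$. Among $K$ windows,
such a run occurs with $\epsilon L$ close to $\log K$. The proof of (ii) forces this behaviour on every prior.
The proof of (i) shows that nothing worse need happen. An underestimate by a factor $e^v$ occurs in only about
$Ke^{-v}$ windows, so within one window the letters underestimated by that much have total conditional
probability at most about $\log K-v$. Integrating over $v$ gives $(\log K)^2/2$.

\begin{proof}
{\em Step 1: the predictor.} For (i) assume $g(\cS)<\infty$, so that $\log K(L)=O(\sqrt L)$. Define
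$$
\rho^L_t(y):=\frac{L\rho_t(y)+1/|\X|}{L+1},\qquad w_L:=\frac1{4L^2K(L)}.
$$
For every $L$ and $S\in\cS_L$, list the set $S$ with the predictor $\rho^L$ and the weight $w_L$. For every
$t\in S$, also list the set $\{t\}$ with the uniform predictor and the weight $w_L/L$. The weights sum to at most
$\frac12\sum_LL^{-2}<1$. Let $\nu$ be given by Theorem~\ref{th:1} for this list.

Fix $\mu\in\C$ and $a>\sqrt{2g(\cS)}$. Below, $L=|S|$ and $A:=a\sqrt L$. The symbol $\E_t$ denotes
$\mu$-expectation given $x_{1..t-1}$, and ``eventually'' means ``$\mu$-a.s., for all but finitely many
$S\in\cS$.'' By the choice of $a$,
\begin{equation}\label{eq:sum}
\sum_LL^3K(L)e^{-A}<\infty.
\end{equation}
From (\ref{eq:main}) we have
\begin{equation}\label{eq:inv}
\sum_{S\in\cS_L}\sum_{t\in S}\E_\mu\frac1{\nu_t(x_t)}\le4|\X|L^3K(L).
\end{equation}
Also by (\ref{eq:main}), the series $\sum_Sw_L\prod_{t\in S}\rho^L_t(x_t)/\nu_t(x_t)$ converges $\mu$-a.s., so
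eventually
\begin{equation}\label{eq:path}
\sum_{t\in S}\log\frac{\rho^L_t(x_t)}{\nu_t(x_t)}\le\log\frac1{w_L}=O(\sqrt L).
\end{equation}

{\em Step 2: the realized error.} Let $b_t(y):=\log(\mu_t(y)/\nu_t(y))$ when $\mu_t(y)>0$, and write
$b_t:=b_t(x_t)$. The variable $z_t:=(\log(\mu_t(x_t)/\rho^L_t(x_t)))^+$ lies between $0$ and
$\log((L+1)|\X|)$. Put $\delta'_t:=\delta_t(\mu,\rho^L)\le\delta_t(\mu,\rho)+1/L$. By $\log s\le s-1$ and Pinsker's
inequality,
$$
\E_tz_t\le\delta'_t+\sum_y(\rho^L_t(y)-\mu_t(y))^+\le\delta'_t+\sqrt{\delta'_t/2}.
$$
Since $\rho$ predicts $\mu$, the Cauchy--Schwarz inequality gives $\sum_{t\in S}\E_tz_t=o(L)$ almost surely. By the
Azuma--Hoeffding inequality, $\sum_{t\in S}(z_t-\E_tz_t)$ exceeds $L^{0.9}$ with probability at most
$\exp(-2L^{0.8}/\log^2((L+1)|\X|))$. This is summable over $S\in\cS$. Together with (\ref{eq:path}), we get
\begin{equation}\label{eq:real}
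\limsup_{S\in\cS}\frac1L\sum_{t\in S}b_t\le0\quad\mu\text{-a.s.}
\end{equation}

{\em Step 3: moderate underestimates.} Fix $\kappa\in(0,1)$, let $\tau:=\kappa A$ and $s:=1/(2\tau)$, and consider
$L$ so large that $\tau\ge2$. The function $\psi(z):=e^{-z}-1+z\ge0$ satisfies
\begin{equation}\label{eq:psi}
\psi(sz)\le(s/2)\psi(z)\qquad\text{for }z\le\tau.
\end{equation}
Indeed, $\psi(z)/z^2=\int_0^1(1-u)e^{-uz}du$ is decreasing. For $z\le0$ this gives $\psi(sz)\le s^2\psi(z)$. For
$0<z\le\tau$ it gives $\psi(sz)\le s^2z^2/2$ and $\psi(z)\ge z^2\psi(\tau)/\tau^2\ge sz^2$.

Let $\xi_t:=\min(b_t,\tau)$ and $m_t:=\E_t\xi_t+e^{-\tau}$. Since $\E_te^{-b_t}\le1$, we have
$\E_te^{-\xi_t}\le1+e^{-\tau}$, and so $0\le\E_t\psi(\xi_t)\le m_t$. By (\ref{eq:psi}),
$$
\E_te^{-s\xi_t}=1-s\E_t\xi_t+\E_t\psi(s\xi_t)\le\exp(-sm_t/2+se^{-\tau}).
$$
Hence $\exp\big(s\sum_{t\in S}(m_t/2-e^{-\tau}-\xi_t)\big)$ has expectation at most~1. By Markov's inequality,
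(\ref{eq:sum}) and the Borel--Cantelli lemma, it is eventually at most $e^A$. That is,
$$
\sum_{t\in S}(m_t/2-\xi_t)\le2\kappa A^2+Le^{-\tau}.
$$
Add $\sum_{t\in S}b_t$ to both sides, and use (\ref{eq:real}) and $A^2=a^2L$. Eventually
$$
\frac12\sum_{t\in S}m_t+\sum_{t\in S}(b_t-\kappa A)^+\le3\kappa A^2,
$$
where both sums are non-negative. Now fix $\eta\in\{1/2,1/3,\dots\}$. The choices $\kappa=\eta$ and
$\kappa=\eta^2$ show, respectively, that eventually
\begin{equation}\label{eq:low}
\sum_{t\in S}\E_t\min(b_t,\eta A)\le6\eta A^2,\qquad|\{t\in S:b_t>\eta A\}|\le6\eta A.
\end{equation}

{\em Step 4: large underestimates.} Fix $i\in\{1,\dots,1/\eta\}$ and put $v:=i\eta A$. Let
$p_t:=\E_t\one\{b_t>v\}$, and let $J_S$ be the event that $p_t>0$ for some $t\in S$. If $p_t>0$, then
$\E_t(1/\nu_t(x_t))\ge e^v$. So (\ref{eq:inv}) implies
\begin{equation}\label{eq:J}
\sum_{S\in\cS_L}\mu(J_S)\le4|\X|L^3K(L)e^{-v}.
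\end{equation}
For $v=A$ this is summable over $L$. Thus, eventually, $b_t(y)\le A$ for all $t\in S$ and all $y$ with
$\mu_t(y)>0$.

For $v<A$ consider
$$
Z_S:=\prod_{t\in S}\eta^{\one\{b_t>v\}}e^{(1-\eta)p_t}.
$$
Each factor has conditional expectation at most~1. The factors before the first $t\in S$ with $p_t>0$ equal~1
almost surely, and whether $t$ is this first step is determined by $x_{1..t-1}$. Therefore
$\E_\mu(Z_S\one_{J_S})\le\mu(J_S)$, and
$$
\mu\big(J_S\cap\{Z_S>e^{A-v}\}\big)\le e^{v-A}\mu(J_S).
$$
By (\ref{eq:J}) and (\ref{eq:sum}), this is summable over $S$. Outside $J_S$ all the $p_t$, $t\in S$, vanish. Using
the second bound in (\ref{eq:low}), we conclude that eventually
\begin{equation}\label{eq:high}
(1-\eta)\sum_{t\in S}\E_t\one\{b_t>i\eta A\}\le(1-i\eta)A+6\eta A\log(1/\eta).
\end{equation}
Every $b\le A$ satisfies $b\le\min(b,\eta A)+\eta A\sum_{i=1}^{1/\eta-1}\one\{b>i\eta A\}$. Since
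$\delta_t(\mu,\nu)=\E_tb_t$, the bounds (\ref{eq:low}) and (\ref{eq:high}) give, eventually,
$$
D_S(\mu,\nu)\le a^2L\Big(6\eta+\frac12+6\eta\log\frac1\eta\Big).
$$
The predictor $\nu$ does not depend on $a$ or $\eta$. Letting $\eta\to0$ and $a\downarrow\sqrt{2g(\cS)}$ along
sequences proves (i).

{\em Step 5: one block for the lower bound.} Let $B$ be a block of consecutive steps containing disjoint
intervals $I_1,\dots,I_m\in\cS_L$, listed from left to right. Let $0<\epsilon\le1/2$ and $z:=(1-\epsilon)^L$. Let
$\lambda^i$ be the law on $\{0,1\}^B$ under which the letters in $I_i$ are independent and equal~1 with
probability $\epsilon$, and all other letters are~0. Put
$$
\theta^i:=(1-\epsilon z)\lambda^i+\frac{\epsilon z}m\sum_{k=1}^m\lambda^k,\qquad i=1,\dots,m.
$$
These laws have a common support. Each gives the all-zero word probability $z$, and its conditional
probabilities of~1 never exceed $\epsilon$. As long as only zeros have been seen in $B$, the first summand of
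$\theta^i$ has posterior weight at least $(1-\epsilon z)z/((1-\epsilon z)z+\epsilon z)\ge1-\epsilon$. So along the
all-zero word
$$
(1-\epsilon)\epsilon\le\theta^i_t(1)\le\epsilon\qquad\text{for }t\in I_i.
$$

Any convex combination $\beta$ of the $\theta^i$ has the form $\sum_k\pi_k\lambda^k$. The $\beta$-probability of
seeing only zeros up to the end of $I_i$ is $Q_i=1-(1-z)\sum_{k\le i}\pi_k$. Since $Q_0=1$ and $Q_m=z$, some index
$i$ has $Q_{i-1}/Q_i\le z^{-1/m}$. Call the first such index $i(\beta)$. It satisfies
$$
\frac{\pi_i}{Q_i}\le\gamma:=\frac{z^{-1/m}-1}{1-z}.
$$
Along the all-zero word, on the $(s+1)$st step $t$ of this interval $I_i$, we thus have
$\beta_t(1)\le\gamma\epsilon(1-\epsilon)^s$. The KL divergence between Bernoulli laws with parameters $p$ and $q$ is
at least $p\log(p/q)-p$. Hence
$$
\delta_t(\theta^i,\beta)\ge\theta^i_t(1)\,(s\epsilon+\Gamma),\qquad\text{where }\ 
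\Gamma:=\log\frac{1-\epsilon}\gamma-1.
$$
This gives two lower bounds on $D_{I_i}(\theta^i,\beta)/L$ on the all-zero word, for $i=i(\beta)$. Both are uniform
in $\beta$.
\begin{itemize}
\item[(a)] For fixed $L$ and $\epsilon$ it tends to infinity as $m\to\infty$, since then $\gamma\to0$.
\item[(b)] For $m=L$ it is at least $(1-\epsilon)\epsilon^2(L-1)/2-3\epsilon$. Indeed, $1-z\ge\epsilon$ gives
$\gamma\le1/(1-\epsilon)$, and so $\Gamma\ge-3$.
\end{itemize}

{\em Step 6: the class.} For (ii) we may assume $g(\cS)>0$. Take positive $c_j<g(\cS)$ with $c_j\to g(\cS)$. We
divide time into stages. Stage $j$ consists of $\lceil m/z\rceil$ consecutive blocks as in Step~5. They have common
parameters $L$, $m$ and $\epsilon\le1/(j+1)$, chosen so that the lower bound of Step~5 is at least $c_j$. This
requires $m\lceil m/z\rceil$ disjoint members of $\cS_L$ after the end $n_0$ of the previous stage. We check that
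such parameters exist.

If some $\cS_L$ is infinite, use that $L$, $\epsilon=1/(j+1)$, and (a). Otherwise choose
$\sqrt{2c_j}<a<a'<\sqrt{2g(\cS)}$. There are infinitely many $L$ with $|\cS_L|\ge e^{a'\sqrt L}$, since otherwise
$K(L)\le O(1)+Le^{a'\sqrt L}$, contrary to the choice of $a'$. For such $L$, sorting left endpoints modulo $L$
yields at least $(e^{a'\sqrt L}-n_0)/L$ disjoint members of $\cS_L$ after $n_0$. Take $\epsilon:=a/\sqrt L$ and
$m:=L$. Then $1/z=e^{a\sqrt L+O(1)}$, and the bound in (b) tends to $a^2/2>c_j$. So every sufficiently large such
$L$ works.

Let $\C$ consist of all product measures that use one of the laws $\theta^i$ on each block. Let $\rho$ give the
letters $1$ and $0$ the probabilities $\epsilon$ and $1-\epsilon$, with the $\epsilon$ of the current stage. For
$\mu\in\C$ we have $\mu_t(1)\le\epsilon$, so $\delta_t(\mu,\rho)\le-\log(1-\epsilon)$. This tends to zero uniformly.

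Let $\nu$ be any Bayesian predictor over $\C$. Choose the index of each block uniformly and independently, and
generate the data from the resulting $\mu\in\C$. The conditional $\nu$-law of a block is a convex combination
$\beta$ of its laws $\theta^i$, determined by the earlier data. Given all earlier indices and data, the
probability that the block has index $i(\beta)$ and consists of zeros is $z/m$. These probabilities sum to at
least~1 over each stage. By the conditional Borel--Cantelli lemma, the event occurs almost surely in infinitely
many blocks. By Fubini's theorem, the same holds $\mu$-a.s.\ for some fixed choice of the indices. An occurrence
in stage $j$ gives an interval $S\in\cS$ within that stage with $D_S(\mu,\nu)\ge c_j|S|$. This proves (ii).
\end{proof}

\begin{corollary}\label{cor}
Let $\ell_n$ be a non-decreasing sequence of integers with $1\le\ell_n\le n$, and let $\cS$ consist of the windows
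$\{n-\ell_n+1,\dots,n\}$, $n\in\N$. Then
$$
h(\cS)=\limsup_{n\to\infty}\frac{\log n}{\ell_n},\qquad g(\cS)=\limsup_{n\to\infty}\frac{(\log n)^2}{2\ell_n}.
$$
Consider the statement that every class having a predictor along $\cS$ has a Bayesian one. For prediction in
expectation it is true if and only if $\ell_n/\log n\to\infty$. For almost sure prediction it is true if and only
if $\ell_n/(\log n)^2\to\infty$. Whenever it is true, the prior can be taken discrete.
\end{corollary}
\begin{proof}
If $\ell_n$ is bounded, then $K(L)=\infty$ for large $L$ and all four quantities are infinite. Otherwise
$K(L)=\max\{n:\ell_n\le L\}$. So $K(\ell_n)\ge n$ for all $n$, while $n=K(L)$ satisfies $\ell_n\le L$ and tends to
infinity with $L$. With (\ref{eq:hint}), this gives both formulas. The rest follows from Theorems~\ref{th:2}
and~\ref{th:3}.
\end{proof}

\section{Discussion}
The sufficiency of countable mixtures needs far less averaging than the Ces\`aro mean for which it was first
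proved. In expectation, any window that grows faster than $\log n$ will do, and by (\ref{eq:intervals}) one prior
serves all such windows along which a given $\rho$ succeeds. Shorter windows carry a price that we have computed
exactly. Between the two thresholds, for example with windows of length about $(\log n)^{3/2}$, there is a class
on which a non-Bayesian predictor has uniformly vanishing error on every step, some prior succeeds in
expectation, and every prior fails with probability~1 on some member of the class.

Some questions remain. The almost sure upper bound holds for every schedule, but we have shown it to be exact
only for intervals. We have used equal weights within each set of steps, and do not know the corresponding
characterization for general weighted averages. Finiteness of the alphabet enters through the finite nets in
Theorem~\ref{th:1}, so infinite alphabets would need another argument. Finally, the prior comes from a
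fixed-point theorem, and it would be useful to identify classes for which it can be computed efficiently.

\end{document}
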